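\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\E}{\mathbb{E}}
\newcommand{\upd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\bar F}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Volatility clustering and the concentration of large deviations]{On the volatility clustering needed to suppress the concentration of large deviations in an efficient market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large deviation of a sum of independent power law variables is carried by a single jump. Filiasi {\em et al} found that large excursions of stock prices mostly are not, and ascribed this to volatility clustering. We determine how much clustering the effect needs, for stationary martingale differences with a given symmetric power law density of tail index $\alpha>2$. Let $\rho_\ell$ be a non-increasing bound on the maximal correlation of two absolute returns at lag $\ell$. We find, up to constants, the largest probability of a deviation proportional to the number $N$ of returns. For $\alpha<4$ it exceeds the independent value by a factor $(\sum_{\ell<N}\rho_\ell)^{\alpha/2-1}$, and the share of jumps among large deviations of the running maximum can vanish if and only if $\sum_\ell\rho_\ell=\infty$. The law changes at $\alpha=4$.

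For final returns of size $x$, with $N^{1/2+\eta}\le x=o(N)$ for some $\eta>0$, no clustering is needed. We construct a stationary martingale difference sequence whose absolute values are i.i.d.\ and asymptotically independent of the large deviation. In this range, and with i.i.d.\ absolute values, we prove two sharp limits. If large returns avoid jumps, they are asymptotically $\alpha-1$ times as likely as for independent returns. In general, large returns without a jump can be up to $[\pi/\sin(\pi/\alpha)]^\alpha$ times as likely, and no more.
\end{abstract}

\maketitle

When a sum of many independent variables with a power law tail is unusually large, one term is responsible and the others look typical \cite{Nagaev,AL}. Filiasi, Livan, Marsili, Peressi, Vesselli and Zarinelli \cite{Filiasi} tested this prediction on stock prices. It works after the returns have been reshuffled in time, but it fails for the original series. They describe two effects. A {\em reduction feedback} keeps large jumps from showing up in the final return, and an {\em amplification feedback} produces large returns without jumps. They attribute both to volatility clustering and reproduce them with a multi-fractal random walk.

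This shows that one kind of clustering is sufficient. Here we ask how much is necessary, and how strong the two effects can be. We keep the marginal distribution of the returns fixed and assume only that the market is stationary and efficient, in the sense that the log-price is a martingale.

The two extreme cases are understood. For independent returns with tail index $\alpha>2$, a deviation of order $N$ has probability of order $N^{1-\alpha}$. For martingale differences bounded in $L^p$, $p\ge2$, Lesigne and Voln\'y \cite{LV} proved the essentially optimal bound $O(N^{-p/2})$. Between these cases, Mikosch and Wintenberger \cite{MW} obtained precise asymptotics under joint regular variation, an anti-clustering condition and a condition that makes the small terms negligible. Moment inequalities are available in terms of mixing coefficients \cite{Shao} or of conditional expectations given the whole past \cite{MP}. Long memory has been studied for moving averages \cite{WS}, which are not martingale differences. We are not aware of a sharp result in terms of correlations between {\em pairs} of returns, which is how volatility clustering is usually described.

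In the first part of the paper we find the exact order of the largest amplification for every $\alpha>2$ and every non-increasing bound on these correlations. For $\alpha<4$, unbounded amplification of deviations of order $N$ requires long memory, and any non-summable bound permits it. In the second part the absolute returns are independent, and the deviations lie between $N^{1/2+\eta}$ and $o(N)$. We show that both feedbacks can still occur, that complete reduction forces amplification by the factor $\alpha-1$, and that the best constant for returns without jumps is $[\pi/\sin(\pi/\alpha)]^\alpha$.

Several ingredients are borrowed. The first construction uses the Poisson representation of max-infinitely divisible processes \cite{GHV}, and the upper bound for $\alpha>4$ was suggested by the reversed Hardy--Littlewood--Sobolev inequality \cite{DZ}. A drift that pays for the risk of a crash is the rational bubble of Refs.\ \cite{BW,JLS}. It also underlies Burkholder's extremal martingales \cite{Burkholder}, and we use his method of special functions. Long runs of ordinary steps appear as an alternative to jumps in Refs.\ \cite{FKZ,JS}. What is new in the second construction is that the bubbles leave the law of the whole sequence of absolute returns unchanged.

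\section{Large deviations for i.i.d.\ returns and for efficient markets}
\label{sec:setting}

Fix a symmetric distribution $Q$, and let $W=|X|$ with $X$ drawn from $Q$.\footnote{Notations: $\E[Z;A]=\E[Z\one_A]$. The positive constants $c,C$ may change from line to line. They may depend on $Q$ and on parameters that are held fixed, but not on $N$, $x$, $\epsilon$, $\rho$ or the market. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.} We call a sequence of returns $(X_t)_{t\in\mathbb{Z}}$ a {\em market} if:
\begin{description}
\item[A] each $X_t$ has distribution $Q$, where $W$ has a density $q(w)\sim\alpha Aw^{-\alpha-1}$ as $w\to\infty$, with $A>0$ and $\alpha>2$;
\item[B] the sequence is strictly stationary and $\E[X_t\,|\,X_s,\ s<t]=0$.
\end{description}
A market has {\em fair signs} if its signs are independent fair coins, independent of all the $|X_t|$. It is {\em unclustered} if the $|X_t|$ are i.i.d. Put $\Fb(w)=P\{W>w\}$ and
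\[ S_n=\sum_{t=1}^nX_t\ ,\qquad S_N^*=\max_{n\le N}|S_n|\ ,\qquad p_N=N\Fb(x)\ , \]
where $x=x_N$ is the size of the deviation. The event that a jump occurs is
\[ J_\epsilon=\Big\{\max_{1\le t\le N}|X_t|>\epsilon x\Big\}\ . \]
For i.i.d.\ returns and $x\ge N^{1/2+\eta}$ one has $P\{|S_N|>x\}\sim p_N$, and $J_\epsilon$ has conditional probability tending to one for every $\epsilon<1$ \cite{Nagaev}. Thus $p_N$ is the benchmark set by a reshuffled series.

We use three standard tools. First, $\Fb(w)\le Cw^{-\alpha}$ for all $w>0$, so that for $0<y<y'$
\begin{equation}
\label{trunc}
\begin{array}{ll}
\E[W^\gamma;W\ge y]\le Cy^{\gamma-\alpha} & (0\le\gamma<\alpha)\ ,\\
\E[W^\gamma;W\le y]\le Cy^{\gamma-\alpha} & (\gamma>\alpha)\ ,\\
\E[W^\alpha;y\le W\le y']\le C(1+\log(y'/y))\ . &
\end{array}
\end{equation}
Second, the Burkholder--Davis--Gundy inequality \cite{BDG} states that $\E\Phi(S^*_N)\le C\,\E\Phi\big((\sum_tX_t^2)^{1/2}\big)$ for any martingale and any increasing convex $\Phi$ with $\Phi(0)=0$ and $\Phi(2s)\le C\Phi(s)$. Taking $\Phi'(s)=\min(s,1)^{2k-1}$ with $k\ge1$ gives
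\begin{equation}
\label{bdg}
P\{S_N^*>x\}\le C_k\,\E\min(V^k,V^{1/2})\ ,\qquad V=x^{-2}\sum_{t=1}^NX_t^2\ .
\end{equation}
Third, define a measure $\nu$ on $\{w:\Fb(w)<1\}$ by $\nu(w,\infty)=-\log(1-\Fb(w))$. The largest point of a Poisson process with intensity $\nu$ is distributed as $W$, and the density of $\nu$ satisfies $\nu'(w)\sim q(w)$.

\section{Markets with volatility clustering}
\label{sec:clustered}

We measure clustering by the maximal correlation
\[ \rho_X(\ell)=\sup_{f,g}\ \mathrm{corr}\big(f(|X_0|),g(|X_\ell|)\big)\ , \]
over square integrable $f,g$. It involves only the law of the pair $(|X_0|,|X_\ell|)$. Fix a sequence $1=\rho_0\ge\rho_1\ge\ldots\ge0$ and consider the markets with $\rho_X(\ell)\le\rho_\ell$ for all $\ell$.

\subsection{Amplification and long memory}

A rough example shows what to expect. Suppose that absolute returns come in groups of $m$ equal values, with fair signs. A group of size $w$ moves the price by about $w\sqrt m$, so a deviation $x$ has probability about $(N/m)\Fb(x/\sqrt m)\simeq m^{\alpha/2-1}p_N$. A group uses up $m^2$ correlated pairs, but these need not be close in time. The question is how best to spend the available correlation. Define
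\[ \tau_N=\sum_{\ell=0}^{N-1}\rho_\ell\ ,\qquad
B_N=\left\{\begin{array}{ll}
\tau_N^{\alpha/2-1} & \mbox{if }2<\alpha<4\ ,\\[1mm]
\sum_{\ell=0}^{N-1}\rho_\ell\log(e+\ell/\tau_N) & \mbox{if }\alpha=4\ ,\\[1mm]
\sum_{\ell=0}^{N-1}(1+\ell)^{\alpha/2-2}\rho_\ell & \mbox{if }\alpha>4\ .
\end{array}\right. \]

\begin{theorem}
\label{th:memory}
(a) Every market with $\rho_X\le\rho$ satisfies, for all $N\ge1$ and $x>0$,
\[ P\{S_N^*>x\}\le C\left(B_NNx^{-\alpha}+N^\alpha x^{-2\alpha}\right)\ . \]
(b) Fix $\bar x>0$ and let $x=N\bar x$. For every large $N$ there is a market with fair signs and $\rho_X\le\rho$ such that $P\{|S_N|>x\}\ge cB_Np_N$. If $\alpha\neq4$, one market serves for all large $N$.
\end{theorem}

For $x=N\bar x$ the second term in (a) is negligible, so the largest value of $P\{|S_N|>x\}/p_N$ is of order exactly $B_N$. The choice $\rho_\ell\equiv1$ gives the probability $N^{-\alpha/2}$, in agreement with Ref.\ \cite{LV}. Part (a) does not use the monotonicity of $\rho$.

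The sequence $B_N$ is bounded if the series
\[ \sum_\ell\rho_\ell\ \ (\alpha<4)\ ,\qquad \sum_\ell\rho_\ell\log\ell\ \ (\alpha=4)\ ,\qquad \sum_\ell\ell^{\alpha/2-2}\rho_\ell\ \ (\alpha>4) \]
converges, and it tends to infinity otherwise. This series decides whether jumps can be suppressed.

\begin{corollary}
\label{cor:share}
Let $x=N\bar x$. If the series converges, every market with $\rho_X\le\rho$ has $\liminf_NP\{J_1\,|\,S_N^*>x\}>0$. For markets with fair signs, the same holds given $|S_N|>x$. If the series diverges, the markets of Theorem \ref{th:memory}(b) have $P\{J_\epsilon\,|\,|S_N|>x\}\to0$ for every $\epsilon>0$, and likewise given $S_N^*>x$.
\end{corollary}

To see this, let $K$ count the $t\le N$ with $|X_t|>2x$. Then $\E K^2\le(\E K)^2+2\tau_N\E K$, so $P\{K>0\}\ge(\E K)^2/\E K^2\ge cp_N/\tau_N$. The event $K>0$ implies $S_N^*>x$. With fair signs it implies $|S_N|>x$ with conditional probability at least $1/2$. By (a), the share of jumps is therefore at least $c/(\tau_NB_N)$, and $\tau_N$ is bounded when $B_N$ is. In the other direction $P(J_\epsilon)\le N\Fb(\epsilon x)=O(p_N)$, so the share in (b) is $O(1/B_N)$.

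\subsection{Derivation of the upper bound}

Put $\kappa=\alpha/2$, $\tau=\tau_N$, $\delta=x^{-\alpha}$ and $Y_t=X_t^2/x^2$. Since $P\{Y_t>y\}\le C\delta y^{-\kappa}$, the bounds (\ref{trunc}) hold for $Y_t$ with $\kappa$ in place of $\alpha$ and an extra factor $\delta$. The only information on the dependence that we use is
\begin{equation}
\label{pair}
\E[f(Y_i)g(Y_j)]\le\E f(Y_i)\,\E g(Y_j)+\rho_{|i-j|}\|f(Y_i)\|_2\|g(Y_j)\|_2\ .
\end{equation}
It is enough to prove, for all $x>0$, that $V=\sum_tY_t$ satisfies
\begin{equation}
\label{Vtail}
P\{V>1\}\le C(B_NN\delta+N^\alpha\delta^2)\ .
\end{equation}
Indeed, replacing $x$ by $sx$ gives $P\{V>s^2\}\le C(B_NN\delta s^{-\alpha}+N^\alpha\delta^2s^{-2\alpha})$. Integrating this bound in Eq.\ (\ref{bdg}), with $k>\alpha$, gives (a).

Suppose first that $\alpha\le4$. The $Y_t$ not exceeding $1/(2N)$ contribute at most $1/2$ to $V$. By Markov's inequality, those above $1/\tau$ contribute more than $1/4$ with probability at most $CN\delta\tau^{\kappa-1}\le CN\delta B_N$. It remains to bound $P\{U>1/4\}$, where
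\[ U=\sum_{t=1}^NZ_t\ ,\qquad Z_t=Y_t\one\{1/(2N)<Y_t\le1/\tau\}\ ,\qquad \E Z_t\le C\delta N^{\kappa-1}\ . \]

{\em The case $\alpha<4$.} Here $\E Z_t^2\le C\delta\tau^{\kappa-2}$. Eq.\ (\ref{pair}) gives
\[ \E U^2\le(N\E Z_1)^2+2N\tau\,\E Z_1^2\le C(N^\alpha\delta^2+N\delta\tau^{\kappa-1})\ , \]
and Eq.\ (\ref{Vtail}) follows.

{\em The case $\alpha=4$.} Let $\theta_\ell=\tau/[48(\tau+\ell)^2]$, so that $\sum_{\ell\in\mathbb{Z}}\theta_{|\ell|}\le1/16$. In $U^2=\sum_{i,j}Z_iZ_j$, the pairs with $\min(Z_i,Z_j)\le\theta_{|i-j|}$ contribute at most $U/8$. If $U>1/4$, the other pairs contribute at least $1/32$. With $g_\ell(z)=z\one\{z>\theta_\ell\}$ we obtain
\[ P\{U>1/4\}\le32\sum_{i,j}\E[g_{|i-j|}(Z_i)\,g_{|i-j|}(Z_j)]\ . \]
Now $\E g_\ell(Z_1)\le C\delta N$, and the last line of (\ref{trunc}) gives $\E g_\ell(Z_1)^2\le C\delta\log(e+\ell/\tau)$. Eq.\ (\ref{pair}) then yields Eq.\ (\ref{Vtail}).

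{\em The case $\alpha>4$.} Write $d=24(1+|i-j|)$. The pairs $(i,j)$ with $Y_i\le Y_j$ carry at least half of $V^2=\sum_{i,j}Y_iY_j$. Discard those with $d^3Y_i^2Y_j<1$. For fixed $j$, a discarded $Y_i$ is at most $Y_j\min\{1,(dY_j)^{-3/2}\}$, so the discarded $Y_i$ add up to at most
\[ 2Y_j\int_0^\infty\min\{1,(24sY_j)^{-3/2}\}\,\upd s=\frac14\ . \]
If $V>1$, the remaining pairs therefore carry at least $V^2/2-V/4\ge1/4$. Each of them has $dY_j\ge1$. If $4^n\le dY_j<4^{n+1}$, it also has $dY_i\ge2^{-n-1}$. Hence
\begin{eqnarray*}
P\{V>1\}&\le&4\sum_{i,j}\sum_{n\ge0}\E\big[Y_iY_j;\ dY_i\ge2^{-n-1},\ dY_j\ge4^n\big]\\
&\le&C\sum_{i,j}\sum_{n\ge0}\Big(\rho_{|i-j|}\,\delta\,d^{\kappa-2}2^{-n(\kappa-2)/2}+\delta^2d^{2\kappa-2}2^{-n(\kappa-1)}\Big)\ .
\end{eqnarray*}
The second line uses Eq.\ (\ref{pair}) and the first line of (\ref{trunc}) for the first two moments. Both sums over $n$ converge because $\kappa>2$. This gives Eq.\ (\ref{Vtail}) and completes the proof of (a).

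\subsection{Markets that attain the bound}
\label{sec:bursts}

A {\em burst} is a pair $(w,I)$, made of a level $w$ and a non-empty set $I\subset\mathbb{Z}$. Take a Poisson process of bursts with intensity $\nu(\upd w)\mu_w(\upd I)$, where each $\mu_w$ is translation invariant and
\begin{equation}
\label{shape}
\mu_w\{I\ni0\}=1\ ,\qquad \mu_w\{I\supset\{0,\ell\}\}\le\rho_\ell\qquad(\ell\ge1)\ .
\end{equation}
Let $|X_t|$ be the largest level of a burst with $t\in I$, and attach fair signs. This is a market, and $\rho_X\le\rho$ by \ref{app:corr}.

Call a burst {\em effective} if $w^2|I\cap[1,N]|\ge4x^2$, and let $\Lambda$ be the expected number of effective bursts. One effective burst makes $\sum_{t\le N}X_t^2\ge4x^2$. Given the absolute returns, the Paley--Zygmund inequality then gives $|S_N|>x$ with probability at least $3/16$. So $P\{|S_N|>x\}\ge\frac3{16}(1-e^{-\Lambda})$. Since $B_N\le CN^{\kappa-1}$, we have $B_Np_N\to0$, and it suffices to arrange that $\Lambda\ge cB_NNx^{-\alpha}$. The levels counted below are all at least $c\sqrt N$, so $\nu(y,\sqrt2y]\asymp y^{-\alpha}$ applies to them.

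For $1\le m\le L$ define a measure $\lambda_{m,L}$ as follows. Give every interval of $L$ consecutive integers the weight $1/m$, and choose a uniformly random $m$-point subset of it. Then
\[ \lambda_{m,L}\{I\ni0\}=1\ ,\qquad \lambda_{m,L}\{I\supset\{0,\ell\}\}\le\frac mL\,\one\{\ell<L\}\ . \]

{\em The case $\alpha>4$.} At every level take
\[ \mu_w=\sum_{L\ge1}(\rho_{L-1}-\rho_L)\lambda_{L,L}+\rho_\infty\delta_{\mathbb{Z}}\ ,\qquad\rho_\infty=\lim_\ell\rho_\ell\ , \]
and regard the last term as $L=\infty$. This satisfies (\ref{shape}). Put $n=\min(L,N)$. For finite $L$, at least $\max(L,N)$ intervals of length $L$ have $n/2$ or more points in $[1,N]$. So for every $L\le\infty$ such sets have mass at least $N/n$ in the $L$th component. They are effective when $w\ge x\sqrt{8/n}$. The component thus contributes at least its weight times $cNx^{-\alpha}n^{\kappa-1}$ to $\Lambda$. Since $n^{\kappa-1}\ge\sum_{\ell<n}(1+\ell)^{\kappa-2}$, summing over $L$ gives $\Lambda\ge cB_NNx^{-\alpha}$.

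For $\alpha\le4$ we use sparse bursts. Given $m\le n$, put $\pi_L=\rho_{L-1}-\rho_L$ for $L<n$ and $\pi_n=\rho_{n-1}$. Then $R_m=\sum_{L=m}^nL\pi_L$ satisfies
\[ \sum_{\ell=m-1}^{n-1}\rho_\ell\le R_m\le\tau_n\ . \]
Define
\[ \mu^{m,n}=\frac1{\max(m,R_m)}\sum_{L=m}^nL\pi_L\lambda_{m,L}+\big(1-\min(1,R_m/m)\big)\lambda_{1,1}\ . \]
Its overlap at lag $\ell$ is at most $\sum_{L>\ell}\pi_L\le\rho_\ell$, so (\ref{shape}) holds. If $n\le N/2$, the $m$-point sets inside $[1,N]$ have mass at least
\begin{equation}
\label{mass}
\frac N{2m}\min(1,R_m/m)\ .
\end{equation}
Note that $R_m\ge\tau_n-(m-1)\ge\tau_n/2$ whenever $m\le\lceil\tau_n/2\rceil$. At levels not mentioned below we take $\mu_w=\lambda_{1,1}$.

{\em The case $\alpha<4$.} For each power of two $n$, put $m=\lceil\tau_n/2\rceil$ and $y_n=12\bar xn/\sqrt{\tau_n}$. Since $\tau_{2n}\le2\tau_n$, we have $y_{2n}\ge\sqrt2y_n$. Use $\mu^{m,n}$ at the levels in $(y_n,y_{2n}]$. This defines a single market. If $2n\le N<4n$, then $my_n^2\ge4x^2$, and the mass (\ref{mass}) is at least $N/(4m)$. Hence $\Lambda\ge cNy_n^{-\alpha}/m\ge cNx^{-\alpha}\tau_N^{\kappa-1}$.

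{\em The case $\alpha=4$.} Put $n=\lfloor N/2\rfloor$. For each power of two $m\le n$, use $\mu^{m,n}$ at the levels in $(2x/\sqrt m,\,2\sqrt2x/\sqrt m]$. These intervals are disjoint, so
\[ \Lambda\ge cNx^{-4}\sum_m\min(m,R_m)\ . \]
The largest $m\le\lceil\tau_n/2\rceil$ contributes at least $\tau_n/4$ to the sum. The terms with $m\ge\tau_n$ equal $R_m$, and together they contribute at least $\sum_{\ell<n}\rho_\ell(\log_2(\ell/\tau_n)-1)_+$. The sum is therefore at least $cB_n$. Finally $B_N\le CB_n$, because $N\le3n$, $\tau_N\ge\tau_n$ and $\rho_\ell\le\rho_{\lfloor\ell/3\rfloor}$. This completes the proof of Theorem \ref{th:memory}.

\section{Markets without volatility clustering}
\label{sec:unclustered}

An unclustered market with fair signs is i.i.d. Efficiency, however, does not force the signs to be fair. In this section we consider deviations in the range
\begin{equation}
\label{range}
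x\ge N^{1/2+\eta}\quad\mbox{for some fixed }\eta>0\ ,\qquad x/N\to0\ .
\end{equation}

\subsection{Reduction and amplification}

We again begin informally. Suppose that the price sometimes climbs steadily, and that at height $s$ it may fall back to its starting point in one step. Efficiency requires a hazard $1/s$ per unit of height. If all large jumps are falls of this kind, the rate $G(s)$ of climbs that reach $s$ obeys $G(s)/s=q(s)$. Thus $G(s)\simeq\alpha\Fb(s)$. Of these climbs, a rate $\Fb(s)$ ends in a fall and leaves no net return. The remaining rate $(\alpha-1)\Fb(s)$ must stop without a fall. The next theorem realizes this picture and shows that the factor is unavoidable.

\begin{theorem}
\label{th:hidden}
(a) There is an unclustered market such that, for every sequence $x$ in the range (\ref{range}),
\begin{equation}
\label{alphaminusone}
P\{|S_N|>x\}\sim(\alpha-1)\,p_N\ ,
\end{equation}
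and the total variation distance between the law of $(|X_t|)_{t\in\mathbb{Z}}$ given $|S_N|>x$ and its unconditional law tends to zero.

\noindent(b) Let $x$ be in the range (\ref{range}). If an unclustered market has $P\{J_\epsilon\,|\,|S_N|>rx\}\to0$ for all $\epsilon,r>0$, then it satisfies Eq.\ (\ref{alphaminusone}).
\end{theorem}

In (a), the absolute returns carry asymptotically no information on whether the large deviation occurred. In particular there is no jump, and the inverse participation ratios of Ref.\ \cite{Filiasi} keep their typical distribution. If we only ask for many large returns without jumps, a larger factor is possible.

\begin{theorem}
\label{th:best}
Let $x$ be in the range (\ref{range}). Then
\[ \lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \sup\frac{P\{|S_N|>x,\ J_\epsilon^c\}}{p_N}=H\equiv\left(\frac{\pi}{\sin(\pi/\alpha)}\right)^\alpha\ , \]
where the supremum is over unclustered markets. The same holds with $\liminf$ in place of $\limsup$.
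\end{theorem}

For $\alpha=3$ this gives $H\approx47.7$, and for $\alpha=4$ it gives $H=4\pi^4\approx390$. We first prove the constraints and then construct the markets.

\subsection{A sum rule}
\label{sec:sumrule}

Consider an unclustered market and $x\ge N^{1/2+\eta}$. Write $\xi_t=X_t/x$, $s_t=S_t/x$ and $V_\epsilon=\sum_{t\le N}\xi_t^2\one\{|\xi_t|\le\epsilon\}$. Fix an integer $k>\alpha$ so large that $(N/x^2)^k=o(p_N)$. Rosenthal's inequality \cite{Rosenthal} bounds the $k$th moment of a sum of independent non-negative variables by a constant times the $k$th power of its mean plus the sum of the $k$th moments. With (\ref{trunc}) it gives
\begin{equation}
\label{Veps}
\E V_\epsilon^k\le\big(C\epsilon^{2k-\alpha}+o(1)\big)\,p_N\ .
\end{equation}
Also $\min(V^k,V^{1/2})\le C\big(V_1^k+\sum_t|\xi_t|\one\{|\xi_t|>1\}\big)$. So Eq.\ (\ref{bdg}) gives, for each $r>0$,
\begin{equation}
\label{apriori}
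P\{S_N^*>rx\}\le C_r\,p_N\ .
\end{equation}
Let $T$ be the first $t\ge1$ with $|\xi_t|>\epsilon$, so that $J_\epsilon=\{T\le N\}$. The absolute returns are i.i.d., so for every continuous $\phi$ of at most linear growth
\begin{equation}
\label{firstjump}
\frac1{p_N}\E[\phi(|\xi_T|);T\le N]\to\int_\epsilon^\infty\phi(y)\,\alpha y^{-\alpha-1}\upd y\ .
\end{equation}

\begin{lemma}
\label{lem:sum}
Let $f$ be an even $C^2$ function that vanishes near $0$ and is constant near infinity. Then
\[ \E[f(s_N);T>N]=-\E[f(s_{T-1})+f'(s_{T-1})\xi_T;\ T\le N]+\Delta\ , \]
where $\lim_{\epsilon\to0}\limsup_N\sup|\Delta|/p_N=0$, the supremum being over unclustered markets.
\end{lemma}

Indeed, the martingale $\sum_{t\le\min(N,T)}f'(s_{t-1})\xi_t$ has mean zero. Telescoping $f(s_t)$ up to time $\min(N,T-1)$ therefore gives the identity, with
\[ \Delta=\E\sum_{t\le N,\ t<T}\big[f(s_t)-f(s_{t-1})-f'(s_{t-1})\xi_t\big]\ . \]
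If $f=0$ on $[-r,r]$, the sum vanishes unless $S^*_N>rx$. By H\"older's inequality,
\[ |\Delta|\le\|f''\|_\infty\,(\E V_\epsilon^k)^{1/k}\,P\{S_N^*>rx\}^{1-1/k}\ , \]
and Eqs.\ (\ref{Veps}) and (\ref{apriori}) prove the lemma.

{\em Proof of Theorem \ref{th:hidden}(b).} By the hypothesis and Eq.\ (\ref{apriori}), $P\{T\le N,\ |s_N|>r\}=o(p_N)$ for all $r>0$. So $\E[f(s_N);T\le N]=o(p_N)$, and $s_N\to0$ in probability given $T\le N$. The event $\{T<t\}$ is predictable and independent of $|X_t|$, so
\[ \E[(s_N-s_T)^2;T\le N]=\sum_{t\le N}\E[\xi_t^2;T<t]\le\frac{N\,\E W^2}{x^2}\,P\{T\le N\}\ . \]
Thus $s_{T-1}+\xi_T\to0$ in probability given $T\le N$: the jump brings the price back to its starting point. The variables $|\xi_T|$ are uniformly integrable under this conditioning, so we may replace $s_{T-1}$ by $-\xi_T$ in Lemma \ref{lem:sum}. Using Eq.\ (\ref{firstjump}), letting $\epsilon\to0$ and integrating by parts, we find
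\[ \frac{\E f(s_N)}{p_N}\to\int_0^\infty\big(yf'(y)-f(y)\big)\alpha y^{-\alpha-1}\upd y=(\alpha-1)\int_0^\infty f(y)\,\alpha y^{-\alpha-1}\upd y\ . \]
Approximating $\one\{|s|>1\}$ from above and below gives Eq.\ (\ref{alphaminusone}).

{\em Proof of the upper bound in Theorem \ref{th:best}.} Euler's integral gives $\int_0^\infty\upd y/(1+Hy^\alpha)=1/\alpha$. Hence
\[ z(y)=\int_0^y\frac{\alpha\,\upd u}{1+Hu^\alpha} \]
maps $(0,\infty)$ onto $(0,1)$. Put $\psi(y)=1/(H+y^{-\alpha})$ and $\phi(y)=\int_0^y\psi(u)\,\upd u$. Let $f_0$ be the Lipschitz function that vanishes on $(-\infty,0]$, is constant on $[1,\infty)$ and has $f_0'(z(y))=\psi(y)$. Since $\psi(u)z'(u)=u\psi'(u)$, we have $f_0(z(y'))=\int_0^{y'}u\,\upd\psi(u)$. For all $y,y'>0$ it follows that
\[ yf_0'(z(y'))-f_0(z(y'))=\int_0^{y'}(y-u)\,\upd\psi(u)\le\int_0^y(y-u)\,\upd\psi(u)=\phi(y)\ . \]
So $yf_0'-f_0\le\phi(y)$ almost everywhere on the real line. Moreover
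\begin{eqnarray*}
\int_0^\infty\phi(y)\,\alpha y^{-\alpha-1}\upd y&=&\int_0^\infty\psi(y)\,y^{-\alpha}\upd y=\frac1\alpha\ ,\\
f_0(1)&=&\int_0^\infty\Big(\frac1H-\psi(u)\Big)\upd u=\frac1{\alpha H}\ .
\end{eqnarray*}
Take $f(s)=(f_0*\omega)(|s|)$, where $\omega$ is a smooth probability density supported in $[r,2r]$. Convolution preserves the inequality, so $-f(s)-f'(s)\xi\le\phi(|\xi|)$ for all $s,\xi$. Also $f\ge0$, and $f(s)=1/(\alpha H)$ for $|s|\ge1+2r$. Lemma \ref{lem:sum} and Eq.\ (\ref{firstjump}) give
\[ \lim_{\epsilon\to0}\limsup_N\ \sup\ P\{|S_N|>(1+2r)x,\ J_\epsilon^c\}/p_N\le H\ . \]
Replacing $x$ by $x/(1+2r)$ and letting $r\to0$ proves the upper bound.

\subsection{Bubbles with independent absolute returns}
\label{sec:bubbles}

The idea is to announce each large absolute return by a preceding drift, and to add false announcements. We choose a threshold $w_0$ with $\Fb(w_0)<1$, a measurable lifetime $L(w)\in\{1,2,\ldots\}$ for each $w>w_0$, and rates $d_a\ge0$ for $a\ge1$. Independently at every integer time, Poisson families of {\em bubbles} of two kinds are born:
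\begin{enumerate}
\item {\em crashing} bubbles, with a mark $w>w_0$ of intensity $\nu(\upd w)$ and lifetime $L(w)$;
\item {\em quiet} bubbles, with lifetime $a$ at rate $d_a$.
\end{enumerate}
Each bubble has an independent fair direction $\sigma=\pm1$, and a uniform label used to break ties. A bubble born at $b$ with lifetime $L$ is alive at $t=b,\ldots,b+L-1$, with age $t-b+1$. A crashing bubble releases its mark at the last of these times.

Let $W_t^0$ be independent draws of $W$ conditioned on $W\le w_0$, and let $u$ be their mean. Define $W_t$ as the maximum of $W^0_t$ and the marks released at time $t$. The marks released at different times form independent Poisson processes with intensity $\nu$ on $(w_0,\infty)$. So the $W_t$ are i.i.d.\ copies of $W$, and they are independent of the quiet bubbles.

Put $c_a=\nu\{w>w_0:L(w)=a\}$ and
\[ G_a=\sum_{b\ge a}(c_b+d_b)\ ,\qquad\Gamma_a=\sum_{b\ge a}G_b\ . \]
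Here $\Gamma_a$ is the expected number of living bubbles of age at least $a$. When $G_a>0$, put
\[ h_a=\frac{c_a}{G_a}\ ,\qquad m_a=\frac1{G_a}\int_{L(w)=a}w\,\nu(\upd w)\ . \]
We require
\begin{equation}
\label{admissible}
\Gamma_1<\infty\ ,\qquad m_a\le u/3\quad\mbox{for all }a\ .
\end{equation}
This implies $h_a\le m_a/w_0\le1/3$.

Let $\G_{t-1}$ be the following information: the birth times, directions and labels of all bubbles born up to time $t$; all data of the bubbles that ended by $t-1$; and all other variables used up to $t-1$. Given $\G_{t-1}$, the bubbles alive at $t$ behave independently. One of age $a$ releases a mark at $t$ with probability $h_a$, and the mark has mean $m_a/h_a$.

We now set $|X_t|=W_t$ and choose the sign. If no bubble is alive, the sign is fair. Otherwise call the oldest living bubble the {\em leader}, with age $a$ and direction $\sigma$. Let $K_t$ be the event that it releases a mark at $t$. On $K_t$ the sign is $-\sigma$. Off $K_t$ the sign is $\sigma$ with probability $(1+\beta_t)/2$, decided by a fresh uniform variable, where
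\[ \beta_t=\frac{\E[W_t;K_t\,|\,\G_{t-1}]}{\E[W_t;K_t^c\,|\,\G_{t-1}]}\ . \]
This ratio depends only on the ages of the living bubbles. To check that $\beta_t\le1$, let $u_t\ge u$ be the conditional mean of the maximum of $W_t^0$ and the marks released by bubbles other than the leader. The denominator equals $(1-h_a)u_t$, and the numerator lies between $m_a$ and $m_a+h_au_t$. By (\ref{admissible}),
\begin{equation}
\label{bias}
0\le\beta_t\le1\ ,\qquad|\beta_tu_t-m_a|\le2h_au_t\ .
\end{equation}
The choice of $\beta_t$ makes $\E[X_t\,|\,\G_{t-1}]=0$. The construction is stationary and symmetric under a global change of sign. It therefore defines an unclustered market.

We compute probabilities with the Mecke formula \cite[ch.~4]{LP}. It states that the expectation of a sum over the points of a Poisson process equals the integral, against the intensity, of the expectation with that point added. The effect of one added bubble is described by the following lemma, proved in \ref{app:insert}.

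\begin{lemma}
\label{lem:insert}
Add one bubble with direction $\sigma$, lifetime $L$ (with $G_L>0$) and mark $w$, where $w=0$ if it is quiet. Suppose that its life lies inside $[1,N]$. The new sum $\tilde S_N$ satisfies
\[ \E\Big|\sigma\tilde S_N-\sum_{a<L}m_a+w\Big|\le C\Big(\sqrt N+\sum_{a<L}(h_a+\sqrt{\Gamma_a})+w\Gamma_L\Big)\ , \]
where $C$ depends only on $Q$.
\end{lemma}

\subsection{Large deviations that leave no trace in the volatility}

We prove Theorem \ref{th:hidden}(a). Choose $w_0$ so large that $w\nu'(w)\le2\alpha\,\nu(w,\infty)$ for $w>w_0$. Set
\[ v=u/6\ ,\qquad L(w)=\lceil w/v\rceil\ ,\qquad d_a=(\alpha-1)c_a\ . \]
Then $G_a=\alpha\,\nu(\max\{w_0,v(a-1)\},\infty)$, so $m_a\le2v$ and (\ref{admissible}) holds. By {\bf A}, we have $m_a\to v$, $h_a\to0$ and $\Gamma_a\to0$ as $a\to\infty$.

Add a bubble with $vL/x$ in a fixed compact subset of $(0,\infty)$. Lemma \ref{lem:insert} shows that, in $L^1$ and uniformly,
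\begin{equation}
\label{outcome}
\sigma\tilde S_N=\left\{\begin{array}{ll}vL+o(x)&\mbox{if it is quiet}\ ,\\ o(x)&\mbox{if it is crashing}\ .\end{array}\right.
\end{equation}
Let $E=\{|S_N|>x\}$. Let $D$ be the event that some quiet bubble with $vL>x$ lives inside $[1,N]$. Since $x=o(N)$, we have $P(D)\sim(\alpha-1)p_N$. Moreover, $D$ is independent of $(W_t)$. Both claims of the theorem follow once we show that
\begin{equation}
\label{symdiff}
P(E\triangle D)=o(p_N)\ .
\end{equation}

Fix $\epsilon\in(0,1)$ and call a bubble {\em long} if $vL>\epsilon x$. The expected number of long bubbles that meet $[1,N]$ without lying inside it is at most
\[ 2\sum_{a>\epsilon x/v}a(c_a+d_a)=O(x\Fb(x))=o(p_N)\ . \]
The probability that two long bubbles lie inside is $O(p_N^2)$. Two cases remain.

Suppose that exactly one long bubble meets $[1,N]$, and that it lies inside. Then $D$ holds precisely when this bubble is quiet and has $vL>x$. The total intensity of long bubbles inside is $O(p_N)$. For small $\zeta>0$, those with $vL/x\notin[\epsilon,1-\zeta]\cup[1+\zeta,1/\zeta]$ have intensity at most $(C\zeta+o(1))p_N$. For all the others, Eq.\ (\ref{outcome}) shows that $E$ and $D$ disagree with probability $o(1)$ after the bubble is added. By the Mecke formula, this case contributes $o(p_N)$ to Eq.\ (\ref{symdiff}).

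Suppose that no long bubble meets $[1,N]$, so that $D$ fails. Let $\chi_t$ indicate that every bubble alive at $t$ has age at most $\epsilon x/v$. It is $\G_{t-1}$-measurable, and $\chi_tW_t\le\epsilon x$ for large $N$. In the present case $S_N$ equals the martingale $\sum_{t\le N}\chi_tX_t$, whose squared increments sum to at most $x^2V_\epsilon$. By Eqs.\ (\ref{bdg}) and (\ref{Veps}), this case contributes at most $(C\epsilon^{2k-\alpha}+o(1))p_N$. Letting $\epsilon\to0$ proves Eq.\ (\ref{symdiff}).

The condition $x=o(N)$ cannot be dropped. Let $x=N\bar x$ and take any unclustered market. With probability at least $cp_N$, one absolute return exceeds $x+2N\E W$ while the others sum to at most $2N\E W$. This forces both $|S_N|>x$ and $J_1$. By Eq.\ (\ref{apriori}), jumps then keep a positive share.

\subsection{Markets that attain the best constant}

We prove the lower bound in Theorem \ref{th:best}, with a market that depends on $N$. Fix $0<g<H$, and choose $\zeta>0$ so small that
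\[ z_g(y)=\int_\zeta^y\frac{\alpha\,\upd s}{1+gs^\alpha} \]
has $z_g(\infty)>1$. Set $w_0=\zeta x$ and $v=\E W/4$, so that $v\le u/3$ for large $N$. Define
\[ Z(w)=\int_{w_0}^w\frac{y\,\nu(\upd y)}{g\Fb(x)+\nu(y,\infty)}\ ,\qquad L(w)=\lceil Z(w)/v\rceil\ . \]
By {\bf A}, $Z(xy)/x\to z_g(y)$ for $\zeta\le y\le\infty$. All quiet bubbles have the lifetime $L_*=\lceil Z(\infty)/v\rceil=O(x)$, and they are born at rate $g\Fb(x)$.

Since $G_{L(w)}\ge g\Fb(x)+\nu(w,\infty)$, we have $m_a\le\int_{L(w)=a}\upd Z(w)\le v$. Also $\Gamma_1\le L_*G_1=O(x\Fb(x))\to0$. So (\ref{admissible}) holds. As $h_a\le v/w_0$, the error in Lemma \ref{lem:insert} for a quiet bubble is $o(x)$.

Next, $L(w')\ge L(w)$ implies $Z(w')>Z(w)-v$. Since $z_g$ is strictly increasing, it follows that $G_{L(xy)}/\Fb(x)\to g+y^{-\alpha}$ for every $y>\zeta$. Fatou's lemma gives
\[ \liminf_N\frac1x\sum_{a\le L_*}m_a=\liminf_N\frac1x\int_{w_0}^\infty\frac{w\,\nu(\upd w)}{G_{L(w)}}\ge z_g(\infty)>1\ . \]
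Now add a quiet bubble inside $[1,N]$. With probability tending to one, uniformly in its position, three things happen: $|\tilde S_N|>x$, no other quiet bubble lies inside, and $J_\epsilon$ fails. The last holds because the absolute returns are unchanged. The intensity of such bubbles is $(N-L_*+1)g\Fb(x)\sim gp_N$. The Mecke formula gives $P\{|S_N|>x,\ J_\epsilon^c\}\ge(g-o(1))p_N$ for every $\epsilon>0$. Letting $g\uparrow H$ completes the proof.

\section{Implications for financial data}

The tail exponents quoted in Ref.\ \cite{Filiasi} lie between 3 and 4. For $\alpha<4$, Corollary \ref{cor:share} links the absence of jumps to long memory. Suppose that a market has fair signs and that jumps become negligible among its returns of order $N$. Then its maximal correlations cannot be summable. If $\rho_\ell=(1+\ell)^{-b}$ with $0<b<1$, the largest amplification is of order $N^{(1-b)(\alpha/2-1)}$. For $\alpha>4$ the link is lost, since a summable decay with $1<b<\alpha/2-1$ already permits unbounded amplification. These statements concern $\rho_X$, which can exceed the ordinary auto-correlation of $|X_t|$.

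Theorem \ref{th:hidden} limits what a comparison with reshuffled data can establish. Its market shows both feedbacks throughout the range (\ref{range}), although no statistic of the absolute returns reveals any dependence. A different control separates the two explanations: keep the absolute returns in their order and redraw the signs at random. This leaves the law of a market with fair signs unchanged, whereas it makes every unclustered market i.i.d. Our results are asymptotic, and we have not applied this control to data.

\section{Conclusions}

For stationary martingale returns with a symmetric power law density, the explanation proposed in Ref.\ \cite{Filiasi} has a precise reach. At deviations of order $N$, a non-increasing bound on pair correlations of the volatility fixes the largest amplification up to constants. For $\alpha<4$ the amplification can diverge exactly when this bound is not summable. In the range (\ref{range}), the concentration of large final returns can disappear with no clustering at all. Without clustering, the two feedbacks are tied together: removing the jumps from large returns makes those returns $\alpha-1$ times as frequent.

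We have not determined the constants in Theorem \ref{th:memory}, nor when a single market attains its bound for all $N$ at $\alpha=4$.

\appendix

\section{Maximal correlation of the burst process}
\label{app:corr}

For square integrable functionals $F,G$ of a Poisson process with $\sigma$-finite intensity $M$, the Fock space identity \cite[ch.~18]{LP} reads
\[ \mathrm{Cov}(F,G)=\sum_{n\ge1}\frac1{n!}\int\E[D^nF]\;\E[D^nG]\;\upd M^n\ , \]
where $D^n$ is the iterated difference under the addition of $n$ points. Take $F=f(|X_0|)$ and $G=g(|X_\ell|)$ in the process of Sec.\ \ref{sec:bursts}. Then $\E[D^nF]$ vanishes unless all $n$ added bursts contain $0$. In that case it is a function $f_n$ of their levels only. The same holds for $G$, with the site $\ell$ and functions $g_n$. Writing $\vartheta(w)=\mu_w\{I\supset\{0,\ell\}\}$, we get
\[ \mathrm{Cov}(F,G)=\sum_{n\ge1}\frac1{n!}\int f_n\,g_n\prod_{j=1}^n\vartheta(w_j)\,\nu(\upd w_j)\ . \]
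By (\ref{shape}), the product of the $\vartheta(w_j)$ is at most $\rho_\ell$. The variances of $F$ and $G$ are given by the same series with $f_n^2$ or $g_n^2$ and with $\vartheta=1$. The Cauchy--Schwarz inequality gives $\rho_X(\ell)\le\rho_\ell$.

\section{The effect of adding one bubble}
\label{app:insert}

We prove Lemma \ref{lem:insert}. Let $\tilde X_t$ be the new returns, computed with the same auxiliary variables. The added bubble is deterministic, so $\tilde X_t$ is adapted to the original filtration $\G_t$. Outside its life we have $\tilde X_t=X_t$. These terms are orthogonal, and their sum has $L^2$ norm at most $(N\E W^2)^{1/2}$.

Consider a time $t$ at which the added bubble has age $a$. Let $O_t\in\G_{t-1}$ be the event that no original bubble of age at least $a$ is alive. Then $P(O_t^c)\le\Gamma_a$, and on $O_t$ the added bubble is the leader.

If $a<L$, then $|\tilde X_t|=W_t$. On $O_t$, the quantity $u_t$ of the new configuration equals $\E[W_t\,|\,\G_{t-1}]$, and $\E[\sigma\tilde X_t\,|\,\G_{t-1}]=\beta_tu_t$. We use Eq.\ (\ref{bias}) on $O_t$. On its complement we use the Cauchy--Schwarz inequality and $m_a\le\E W$. This gives
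\[ \E\big|\E[\sigma\tilde X_t\,|\,\G_{t-1}]-m_a\big|\le2h_a\E W+\E[W_t+m_a;O_t^c]\le C(h_a+\sqrt{\Gamma_a})\ . \]
The differences $\tilde X_t-\E[\tilde X_t\,|\,\G_{t-1}]$ at these times are orthogonal, with variances at most $\E W^2$. They contribute at most $C\sqrt N$.

If $a=L$, then $|\tilde X_t|=\max(w,W_t)$, and for a crashing bubble the sign is $-\sigma$ on $O_t$. For both kinds of bubble, $|\sigma\tilde X_t+w|\le W_t+2w\one_{O_t^c}$, which has mean at most $\E W+2w\Gamma_L$. Adding these estimates proves the lemma.

\section*{References}

\begin{thebibliography}{99}

\bibitem{Nagaev}
Nagaev S V, {\em Large deviations of sums of independent random variables}, 1979 Ann. Probab. {\bf 7} 745

\bibitem{AL}
Armend\'ariz I and Loulakis M, {\em Conditional distribution of heavy tailed random variables on large deviations of their sum}, 2011 Stoch. Proc. Appl. {\bf 121} 1138

\bibitem{Filiasi}
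Filiasi M, Livan G, Marsili M, Peressi M, Vesselli E and Zarinelli E, {\em On the concentration of large deviations for fat tailed distributions, with application to financial data}, arXiv:1201.2817

\bibitem{LV}
Lesigne E and Voln\'y D, {\em Large deviations for martingales}, 2001 Stoch. Proc. Appl. {\bf 96} 143

\bibitem{MW}
Mikosch T and Wintenberger O, {\em Precise large deviations for dependent regularly varying sequences}, 2013 Probab. Theory Relat. Fields {\bf 156} 851

\bibitem{Shao}
Shao Q-M, {\em Maximal inequalities for partial sums of $\rho$-mixing sequences}, 1995 Ann. Probab. {\bf 23} 948

\bibitem{MP}
Merlev\`ede F and Peligrad M, {\em Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples}, 2013 Ann. Probab. {\bf 41} 914

\bibitem{WS}
Wang J and Samorodnitsky G, {\em Clustering of large deviations in heavy-tailed moving averages: the catastrophe principle in the long-memory case}, 2026 arXiv:2607.22878

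\bibitem{GHV}
Gin\'e E, Hahn M G and Vatan P, {\em Max-infinitely divisible and max-stable sample continuous processes}, 1990 Probab. Theory Relat. Fields {\bf 87} 139

\bibitem{DZ}
Dou J and Zhu M, {\em Reversed Hardy--Littlewood--Sobolev inequality}, 2015 Int. Math. Res. Not. {\bf 2015} 9696

\bibitem{BW}
Blanchard O J and Watson M W, {\em Bubbles, rational expectations and financial markets}, 1982 NBER Working Paper 945

\bibitem{JLS}
Johansen A, Ledoit O and Sornette D, {\em Crashes as critical points}, 2000 Int. J. Theor. Appl. Finance {\bf 3} 219

\bibitem{Burkholder}
Burkholder D L, {\em Sharp inequalities for martingales and stochastic integrals}, 1988 Ast\'erisque {\bf 157--158} 75

\bibitem{FKZ}
Foss S, Konstantopoulos T and Zachary S, {\em The principle of a single big jump: discrete and continuous time modulated random walks with heavy-tailed increments}, 2005 arXiv:math/0509605

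\bibitem{JS}
Johansen A and Sornette D, {\em Large stock market price drawdowns are outliers}, 2000 arXiv:cond-mat/0010050

\bibitem{BDG}
Burkholder D L, Davis B J and Gundy R F, {\em Integral inequalities for convex functions of operators on martingales}, 1972 Proc. Sixth Berkeley Symp. Math. Statist. Probab. {\bf 2} 223

\bibitem{Rosenthal}
Rosenthal H P, {\em On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables}, 1970 Israel J. Math. {\bf 8} 273

\bibitem{LP}
Last G and Penrose M, 2017 {\em Lectures on the Poisson Process} (Cambridge: Cambridge University Press)

\end{thebibliography}
\end{document}
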